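\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Duality-Free Proof for Conservative Stochastic Optimization with Expectation Constraints}
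\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns convex programs whose objective and constraints are expectations that can only be sampled. Akhtar, Bedi, and Rajawat showed that their conservative stochastic optimization algorithm (CSOA) reaches an optimality gap of $\cO(T^{-1/2})$ from $T$ samples, with zero average constraint violation. Their proof uses strong duality for a tightened problem, a bound on its optimal multiplier, and a sensitivity estimate for its optimal value. We prove the same theorem, for the same algorithm and under the same assumptions, without a dual problem and without bounding any multiplier, optimal or iterated. The idea is to compare the algorithm with its own mean iterate, moved toward a strictly feasible point. The proof consists of one telescoping sum and two substitutions. It also improves the constant in the gap and shows that the average gap is nonnegative.
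\end{abstract}

\section{Introduction}
The problem studied here is
\begin{equation}\label{prob}
\x^\star\in\arg\min_{\x\in\cX}\;F(\x):=\E[f(\x,\bth)]
\qquad\text{s.t.}\quad \bH(\x):=\E[\h(\x,\bth)]\le 0 .
\end{equation}
The set $\cX\subset\R^m$ is convex and compact, and $f$ and the components $h_1,\dots,h_N$ of $\h$ are convex in $\x$. An algorithm learns about the random vector $\bth$ through independent samples $\bth_1,\bth_2,\dots$. At its $t$-th query point $\x_t$, it observes $\h(\x_t,\bth_t)$ and the (sub)gradients $\nabla f(\x_t,\bth_t)$ and $\nabla h_i(\x_t,\bth_t)$.

The main theorem of Akhtar, Bedi, and Rajawat \cite[Theorem~1]{abr} states that their algorithm \textbf{CSOA} has average expected optimality gap $\cO(T^{-1/2})$ and satisfies $\sum_{t=1}^T\E[H_i(\x_t)]\le0$ for every $i$. Our purpose is to give a simpler proof of this theorem.

\subsection{Background}
The iteration behind CSOA is due to Mahdavi, Jin, and Yang \cite{mjy}. They damp the dual variable of a primal-dual gradient method, tighten the constraints, and apply the telescoping argument of online gradient descent \cite{zinkevich}. In their online setting, zero violation costs an average regret of $\cO(T^{-1/4})$. The difficulty in reaching $\cO(T^{-1/2})$ lies in bounding the violation. The closest earlier analyses do this in one of two ways, listed in Table~\ref{table}.

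\begin{table}[t]
\centering
\caption{Related analyses. Each gives an average optimality gap or regret of $\cO(T^{-1/2})$.}
\label{table}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|l|}
\hline
References & Constraint violation & Tool that controls the violation\\ \hline
\cite{mb} & $\cO(T^{-1/2})$ & saddle point and a bound on the dual iterates\\
\cite{abr} & zero & saddle point and a bound on the optimal multiplier\\ \hline
\cite{ynw} & $\cO(T^{-1/2})$ & multi-step drift lemma for the dual iterates\\
\cite{kl} & zero & drift analysis with tightened constraints\\
\cite{yll} & $\cO(T^{-1/2}\log T)$ & exponential potential and adaptive regularizer\\ \hline
This paper & zero & comparison with the shifted mean iterate\\ \hline
\end{tabular}
\end{table}

\textbf{Duality-based analyses} start from a saddle point of the Lagrangian \cite{no,mb,bdl}. Madavan and Bose \cite{mb} isolate the $i$-th constraint by adding the $i$-th unit vector to an optimal multiplier. The proof in \cite{abr} applies this device to the tightened problem. It therefore has to obtain a multiplier from strong duality and bound it, and it uses the same multiplier to compare the two optimal values. Conservative methods for compositional problems \cite{thr} and reinforcement learning \cite{bai} also rely on bounded optimal multipliers.

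\textbf{Drift-based analyses} regard the dual iterate as a queue and prove that it stays small. Yu, Neely, and Wei \cite{ynw} develop a multi-step drift lemma for this purpose, and Kim and Lee \cite{kl} combine their method with tightening. Yu, Lee, and Lee \cite{yll} dispense with strict feasibility at the price of a logarithm. These results allow adversarial objectives, but they concern other algorithms. Moreover, \cite{ynw,yll} assume uniformly bounded samples, whereas \cite{abr} assumes only bounded second moments.

\subsection{Contributions}
The telescoping argument shows that CSOA competes with every fixed point satisfying the tightened constraints, even after it is charged a price $\mu$ per unit of violation. If the algorithm violated a constraint on average, we could repair its mean iterate by moving it toward a strictly feasible point, at a bounded cost per unit of violation. When $\mu$ exceeds this cost, the repaired point beats the algorithm by more than the telescoping bound allows. This gives the following results.
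\begin{itemize}
\item We prove \cite[Theorem~1]{abr} from convexity, Jensen's inequality, and the nonexpansiveness of projections. Neither duality nor drift analysis is used.
\item With the step size of \cite{abr}, we recover its constant $K$. With a suitable tightening, the growth of $K$ as the Slater margin $\sigma$ tends to zero drops from $\sigma^{-3}$ to $\sigma^{-2}$.
\item We replace the negative lower bound on the gap in \cite[Proposition~1(a)]{abr} by zero.
\end{itemize}

Both ingredients of the proof have a history. Corollary~\ref{cor:moment} and Lemma~\ref{lem} are a condensed form of estimates in \cite{mjy,abr}, and we prove them in full. Moving a point toward a Slater point, as in Corollary~\ref{cor:shift}, is classical in the theory of exact penalties and error bounds \cite{zangwill,robinson}. Applying this move to $\x^\star$ is a known way to estimate the cost of tightening; see, e.g., \cite{llsy}. Our contribution is to apply it to the mean iterate and use the result as the comparator, a step we have not seen in earlier analyses of this method. The separate Frank--Wolfe result \cite[Theorem~2]{abr} is not treated here.

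\section{Algorithm Development}
Algorithm~\ref{alg} restates CSOA without modification. Its parameters are a step size $\eta>0$, a damping weight $\delta>0$, and a margin $\upsilon\ge0$ by which the constraints are tightened. We write $\mathcal P_S$ for the Euclidean projection onto $S$, and $[a]_+=\max(a,0)$.

\begin{algorithm}[h]
\caption{Conservative Stochastic Optimization Algorithm \cite{abr}}
\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} a fixed $\x_1\in\cX$ and $\lam_1=0$.
\For{$t=1,\dots,T$}
\State $\x_{t+1}=\mathcal P_{\cX}\big[\x_t-\eta\nabla f(\x_t,\bth_t)-\eta\sum_{j=1}^N\lambda_{j,t}\nabla h_j(\x_t,\bth_t)\big]$
\State $\lambda_{j,t+1}=\big[(1-\eta^2\delta)\lambda_{j,t}+\eta\,(h_j(\x_t,\bth_t)+\upsilon)\big]_+$ \quad for $j=1,\dots,N$
\EndFor
\end{algorithmic}
\end{algorithm}

In terms of $\z_t:=(\x_t,\lam_t)$ and $\cZ:=\cX\times\R_+^N$, the two updates form the single step $\z_{t+1}=\mathcal P_{\cZ}[\z_t-\eta\g_t]$, where
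\begin{equation}\label{g}
\g_t:=\Big(\nabla f(\x_t,\bth_t)+\sum_{j=1}^N\lambda_{j,t}\nabla h_j(\x_t,\bth_t),\;\;\delta\eta\lam_t-\h(\x_t,\bth_t)-\upsilon\one\Big).
\end{equation}

\section{Convergence Analysis}
Let $\E_t$ denote expectation given $\bth_1,\dots,\bth_{t-1}$. These samples determine $\z_t$ and are independent of $\bth_t$. The four assumptions below are taken from \cite{abr}, and each bound holds for all $\x\in\cX$ and $1\le i\le N$.

\begin{assumption}\label{a1}
(\emph{Bounded stochastic gradients}) $\E\norm{\nabla f(\x,\bth)}^2\le\sigma_f^2$ and $\E\norm{\nabla h_i(\x,\bth)}^2\le\sigma_h^2$.
\end{assumption}
\begin{assumption}\label{a2}
(\emph{Bounded constraint function}) $\E[h_i(\x,\bth)^2]\le\sigma_\lambda^2$.
\end{assumption}

Put $B:=\max(\sigma_f,\sigma_h\sqrt N)$ and $P:=2B^2+8N\sigma_\lambda^2$.

\begin{corollary}\label{cor:moment}
If $\delta=4B^2$, $\eta\le 1/(4B)$, and $\upsilon\le\sigma_\lambda$, then $\E_t\norm{\g_t}^2\le P+\delta\norm{\lam_t}^2$.
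\end{corollary}
\begin{IEEEproof}
Use $\norm{a+b}^2\le2\norm a^2+2\norm b^2$ and the Cauchy--Schwarz inequality. The first block of \eqref{g} contributes at most
\[
2\sigma_f^2+2N\sigma_h^2\norm{\lam_t}^2\le 2B^2+2B^2\norm{\lam_t}^2 .
\]
Since $\delta\eta\le B$, the second contributes at most $4N(\sigma_\lambda^2+\upsilon^2)+2\delta^2\eta^2\norm{\lam_t}^2\le 8N\sigma_\lambda^2+2B^2\norm{\lam_t}^2$.
\end{IEEEproof}

\begin{assumption}\label{a3}
(\emph{Compact domain}) The set $\cX$ has diameter at most $D$ and lies in the relative interior of the common domain of $f$ and the $h_i$.
\end{assumption}
\begin{assumption}\label{a4}
(\emph{Strict feasibility}) There are $\tilde\x\in\cX$ and $\sigma>0$ with $\bH(\tilde\x)\le-\sigma\one$.
\end{assumption}

By Assumption~\ref{a1}, $F$ and the $H_i$ are Lipschitz on $\cX$. Let $G_f$ be the Lipschitz constant of $F$ and put $C:=2G_fD/\sigma$. Note that $\sigma\le|H_1(\tilde\x)|\le\sigma_\lambda$, so $\upsilon\le\sigma$ implies the last hypothesis of Corollary~\ref{cor:moment}. The next statement bounds the cost of repairing a point.

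\begin{corollary}\label{cor:shift}
Let $\upsilon\le\sigma$ and $w\ge0$, and let $\y\in\cX$ satisfy $\bH(\y)\le w\one$. Then some $\x\in\cX$ satisfies
\[
\bH(\x)+\upsilon\one\le0\qquad\text{and}\qquad F(\x)\le F(\y)+\tfrac C2(w+\upsilon).
\]
\end{corollary}
\begin{IEEEproof}
Take $\x=(1-s)\y+s\tilde\x$ with $s=\frac{w+\upsilon}{w+\sigma}\in[0,1]$. By convexity, $H_i(\x)\le(1-s)w-s\sigma=-\upsilon$. Also, $F(\x)-F(\y)\le G_fDs\le G_fD(w+\upsilon)/\sigma$.
\end{IEEEproof}

\subsection{Convergence rate of \textbf{CSOA}}
Define the average objective, the worst average constraint value, and an error term by
\[
\bar F:=\frac1T\sum_{t=1}^T\E[F(\x_t)],\qquad
V:=\max_i\frac1T\sum_{t=1}^T\E[H_i(\x_t)],\qquad
\varepsilon(\mu):=\frac{D^2+\mu^2}{2\eta T}+\frac{\eta(P+\delta\mu^2)}2 .
\]

\begin{lemma}\label{lem}
Let $\delta=4B^2$, $\eta\le1/(4B)$, and $\upsilon\le\sigma$. For every $\mu\ge0$ and every deterministic $\x\in\cX$ with $\bH(\x)+\upsilon\one\le0$,
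\begin{equation}\label{key}
\bar F-F(\x)+\mu(V+\upsilon)\le\varepsilon(\mu).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $i$ attain the maximum defining $V$, let $\e_i$ be the $i$-th unit vector, and put
\[
\z:=(\x,\mu\e_i)\in\cZ,\qquad r_t:=F(\x_t)-F(\x)+\mu(H_i(\x_t)+\upsilon).
\]
The subgradient inequalities for $f$ and the $h_j$, together with $\lam_t\ge0$, give
\begin{align*}
\E_t\ip{\g_t,\z_t-\z}
&\ge F(\x_t)-F(\x)+\ip{\lam_t,\bH(\x_t)-\bH(\x)}+\ip{\delta\eta\lam_t-\bH(\x_t)-\upsilon\one,\,\lam_t-\mu\e_i}\\
&=r_t-\ip{\lam_t,\bH(\x)+\upsilon\one}+\delta\eta\big(\norm{\lam_t}^2-\mu\lambda_{i,t}\big)\\
&\ge r_t+\tfrac{\delta\eta}2\big(\norm{\lam_t}^2-\mu^2\big).
\end{align*}
The last line uses the hypothesis on $\x$ and $2\mu\lambda_{i,t}\le\mu^2+\norm{\lam_t}^2$. Since the projection is nonexpansive, $\norm{\z_{t+1}-\z}^2\le\norm{\z_t-\z-\eta\g_t}^2$. Expand this square and insert the bound above and Corollary~\ref{cor:moment}. The terms in $\norm{\lam_t}^2$ cancel, leaving
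\[
\E_t\norm{\z_{t+1}-\z}^2\le\norm{\z_t-\z}^2-2\eta r_t+\eta^2(P+\delta\mu^2).
\]
As $r_t$ is bounded, all these terms are integrable by induction on $t$. Take expectations, sum over $t$, use $\norm{\z_1-\z}^2\le D^2+\mu^2$, and divide by $2\eta T$.
\end{IEEEproof}

The constants in the theorem are built from
\[
k_1:=D^2+1+C^2,\qquad k_2:=P+4B^2(1+C^2),\qquad A:=\sqrt{k_1k_2}.
\]

\begin{thm}\label{main}
Let Assumptions \ref{a1}--\ref{a4} hold. Put $C_1=\sqrt{k_1/k_2}$, fix any $C_2\ge 4A/(2+C)$, and put $K=A+CC_2/2$. For $T\ge\max(16B^2C_1^2,\,C_2^2/\sigma^2)$, run \textbf{CSOA} with $\delta=4B^2$, $\eta=C_1T^{-1/2}$, and $\upsilon=C_2T^{-1/2}$. Then
\[
\frac1T\sum_{t=1}^T\E[F(\x_t)]-F(\x^\star)\le KT^{-1/2}
\qquad\text{and}\qquad
\sum_{t=1}^T\E[H_i(\x_t)]\le0\quad(1\le i\le N).
\]
In particular, $C_2=2A$ gives $K=(1+C)A$, and $C_2=4A/(2+C)$ gives $K\le\min(3,1+C)A$.
\end{thm}
\begin{IEEEproof}
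The condition on $T$ says that $\eta\le1/(4B)$ and $\upsilon\le\sigma$. The step size makes $\frac{k_1}{2\eta T}+\frac{\eta k_2}2=AT^{-1/2}$. Since $(1+C)^2\le2(1+C^2)$, it follows that
\begin{equation}\label{eps}
\varepsilon(0)\le AT^{-1/2},\qquad \varepsilon(1+C)\le2AT^{-1/2}\le\big(1+\tfrac C2\big)\upsilon .
\end{equation}

\emph{Optimality gap.} Apply Corollary~\ref{cor:shift} with $\y=\x^\star$ and $w=0$, and use the resulting $\x$ in \eqref{key} with $\mu=0$. This gives
\[
\bar F-F(\x^\star)\le\varepsilon(0)+\tfrac C2\upsilon\le KT^{-1/2}.
\]

\emph{Constraint violation.} The mean iterate $\bar\x:=\frac1T\sum_{t=1}^T\E[\x_t]$ is a deterministic point of $\cX$. By Jensen's inequality,
\begin{equation}\label{jensen}
F(\bar\x)\le\bar F,\qquad \bH(\bar\x)\le V\one .
\end{equation}
Suppose that $V>0$. Corollary~\ref{cor:shift} with $\y=\bar\x$ and $w=V$ yields a deterministic $\x$ that is admissible in Lemma~\ref{lem} and satisfies $F(\x)\le\bar F+\frac C2(V+\upsilon)$. Then \eqref{key} with $\mu=1+C$, followed by \eqref{eps}, gives
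\[
\big(1+\tfrac C2\big)(V+\upsilon)\le\varepsilon(1+C)\le\big(1+\tfrac C2\big)\upsilon .
\]
This contradicts $V>0$. Hence $V\le0$.
\end{IEEEproof}

\begin{remark}
(\emph{Comparison with the original constants}) The order estimates in \cite[Theorem~1]{abr} refer to explicit constants at the end of its proof. In our notation, that proof has the same $\delta$ and $C_1$, and $K=(1+C)A$. Theorem~\ref{main} thus recovers this $K$, and improves it to at most $3A$, where $A$ is of order $\sigma^{-2}$ as $\sigma\to0$.

The margin derived in that proof is $\upsilon=AT^{-1/2}$ (the closed form printed afterwards carries an extra factor $(1+C_1^2)/2$). Theorem~\ref{main} admits $C_2=A$ when $C\ge2$. In general, this margin rests on the bound $\norm{\lam^\star_\upsilon+\e_i}^2\le1+C^2$ for the optimal multiplier $\lam_\upsilon^\star$, which omits a cross term. With the correct bound $(1+C)^2$, the margin becomes $\upsilon=\varepsilon(1+C)\le2AT^{-1/2}$. Our proof covers this corrected value for every $C$, with $K\le(1+C)A$, because the violation step needs only $\varepsilon(1+C)\le(1+\frac C2)\upsilon$.

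The lower bound on $T$ is not a new restriction. The proof in \cite{abr} requires $\eta<1/(4B)$ and $AT^{-1/2}\le\sigma/2$, and these imply our condition for every $C_2\le2A$. Some such bound is necessary, since for $T=1$ the conclusion would say that the arbitrary point $\x_1$ is feasible.
\end{remark}

The mean iterate also gives a lower bound on the gap. It replaces the bound of order $-T^{-1/2}$ in \cite[Proposition~1(a)]{abr}, which is proved there by a second primal-dual argument.

\begin{proposition}
In the setting of Theorem~\ref{main}, $\frac1T\sum_{t=1}^T\E[F(\x_t)]-F(\x^\star)\ge0$.
\end{proposition}
\begin{IEEEproof}
Since $V\le0$, \eqref{jensen} shows that $\bar\x$ is feasible for \eqref{prob}. Therefore $F(\x^\star)\le F(\bar\x)\le\bar F$.
\end{IEEEproof}

\section{Conclusion}
Both guarantees for CSOA come from the single inequality \eqref{key}. Evaluating it at the optimum, moved toward a Slater point, bounds the optimality gap. Evaluating it at the mean iterate, moved in the same way, rules out constraint violation. The argument never uses a solution of the tightened problem, its dual, or a bound on the dual iterates.

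\end{document}
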